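\documentclass{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\mA}{{\bf A}}
\newcommand{\mB}{{\bf B}}
\newcommand{\mG}{{\bf G}}
\newcommand{\mH}{{\bf H}}
\newcommand{\mI}{{\bf I}}
\newcommand{\mS}{{\bf S}}
\newcommand{\mZ}{{\bf Z}}
\newcommand{\eqdef}{\overset{\text{def}}{=}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\ip}[1]{\langle#1\rangle}
\DeclareMathOperator{\Null}{Null}
\DeclareMathOperator{\Range}{Range}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\title{A Short Convergence Proof for Adaptive Sketch-and-Project Methods}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gower, Molitor, Moorman and Needell proved that sketch-and-project converges
linearly under fixed, max-distance, proportional and capped sampling, with the best
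guarantee belonging to the max-distance rule. We give a shorter proof in the same
generality. A step annihilates its own sketched residual, and a difference of
squares turns this fact into the exact decrease of the error. Each rate then takes
a few lines, with no projection matrices, change of variables or variance
calculation. One of the published bounds, that proportional sampling doubles the
uniform rate, is false. With $q$ sketches the factor $2$ must be replaced by
$q/(q-1)$, which we prove and show to be optimal.
\end{abstract}

\section{Introduction}

Let $\mA x=b$ be a consistent linear system with $0\neq\mA\in\R^{m\times n}$ of any
rank. Fix a symmetric positive definite $\mB\in\R^{n\times n}$ and write
$\norm{x}_{\mB}^2=\ip{\mB x,x}$. The goal is to approximate
\[
 x^*\eqdef\operatorname{argmin}\{\norm{x}_{\mB} : \mA x=b\}.
\]

\subsection{Sketch-and-project methods}
Given sketches $\mS_1,\dots,\mS_q\in\R^{m\times\tau}$, define the symmetric positive
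semidefinite matrices
\[
 \mG_i\eqdef\mS_i^\top\mA\mB^{-1}\mA^\top\mS_i,
 \qquad \mH_i\eqdef\mS_i\mG_i^\dagger\mS_i^\top,
\]
where $\mG_i^\dagger$ is the pseudoinverse. The method of Gower and
Richt\'arik~\cite{GR} chooses an index $i_k$ and sets
\begin{equation}\label{eq:update}
 x^{k+1}=x^k-\mB^{-1}\mA^\top\mH_{i_k}(\mA x^k-b).
\end{equation}
The Kaczmarz method, coordinate descent and their block versions all have this form.

\subsection{Sampling of indices}

\subsubsection{Sampling for the Kaczmarz method}
Greedy selection goes back to Agmon~\cite{Agmon} and to Motzkin and
Schoenberg~\cite{MS}. Strohmer and Vershynin~\cite{SV} obtained the rate for random
rows, and Nutini et al.~\cite{Nutini} the max-distance rate in the form used here.
Bai and Wu~\cite{BW1,BW2} introduced capped sampling. Su, Han, Zeng and
Xie~\cite{Su} gave a short analysis of it and observed that the bound holds on every
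run. Steinerberger~\cite{Stein} treated probabilities proportional to a power of
the residual. The gain from never repeating a row is used in
\cite{Nutini,BW1,Yaniv}.

\subsubsection{Sampling for coordinate descent}
Leventhal and Lewis~\cite{LL} analyzed random coordinates, and Griebel and
Oswald~\cite{GO} greedy and random subspace corrections. Coleman~\cite{Coleman}
expressed the gain from proportional sampling through the sum of the squared
probabilities, and we adopt that form.

\subsubsection{Sampling for sketch-and-project}
Gower, Molitor, Moorman and Needell~\cite{GMMN} analyzed adaptive rules for
general $\mB$ and $\mS_i$. Their main result is a linear rate for each of four
rules, that of the max-distance rule being the best. It is stated as their
Theorems 7, 8 and 10--13 and rests on eight lemmas.\footnote{All numbering and all
corrections refer to the arXiv version of September 2019. We have not compared it
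with the journal version.} The analysis has since been extended to Bregman
projections~\cite{Yuan} and tensor systems~\cite{Tang}.

\section{Contributions}

\subsection{Key quantity: the residual after a step}
The proof in~\cite{GMMN} changes variables by $\mB^{1/2}$ and imports
from~\cite{GR} that a certain matrix $\mZ_i$ is an orthogonal projector. It then
rewrites the step and the loss in terms of $\mZ_i$. Two separate computations give
the decrease of the error and the vanishing of the loss just used. The Kaczmarz
proof in~\cite{Su} also derives these two facts separately.

We prove the vanishing first, in one line, and deduce the decrease from it in one
more. This replaces Lemmas 1, 2, 3 and 9 of~\cite{GMMN}. We also dispense with
their Lagrangian, auxiliary null space lemma and variance calculation, and a single
inequality gives both of their capped theorems. No cited result is used in a proof.

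The overall scheme of computing the decrease, bounding it below and iterating is
the classical one, and our decrease formula is the Pythagorean theorem written in
residuals. For the basic max-distance bound in the Kaczmarz case, the known proof
already has only a few lines. The simplification is that the general result, with
blocks, singular $\mG_i$ and arbitrary $\mB$, now needs no more than that case.

\subsection{Two corrections}
We recover all the bounds in the six theorems of~\cite{GMMN}, with two exceptions
that are false as printed.
\begin{enumerate}
\item The bound of their Theorem 10 requires $k\ge1$.
\item The second bound of their Theorem 11 has the rate $1-2\sigma_u^2$, a doubling
that is repeated in~\cite{Yuan}. It fails for every $q\ge3$. We prove the rate
$1-\frac{q}{q-1}\sigma_u^2$ and show that it can be attained at every step.
\end{enumerate}

\section{Notation}
Write $\norm{y}_{\mH}^2=\ip{\mH y,y}$ for positive semidefinite $\mH$. The residual,
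the squared error and the \emph{sketched losses} are
\[
 r^k\eqdef\mA x^k-b,\qquad D_k\eqdef\norm{x^k-x^*}_{\mB}^2,\qquad
 f_i(x)\eqdef\norm{\mA x-b}_{\mH_i}^2 .
\]
Let $V\eqdef\Range(\mB^{-1}\mA^\top)$, the $\mB$--orthogonal complement of
$\Null(\mA)$. As in Lemma 4 of~\cite{GMMN}, we assume $x^0\in V$. This is necessary
for convergence to $x^*$, because \eqref{eq:update} never changes the component
in $\Null(\mA)$.

Throughout, $p$ is an arbitrary probability vector in $\R^q$ and $u$ is the uniform
one. Expectation conditional on $i_0,\dots,i_{k-1}$ is written $\E_k$. We take
$q\ge2$, since otherwise there is nothing to select.

\subsection{Organization}
Section~\ref{sec:step} analyzes one step and Section~\ref{sec:rules} lists the
rules. Section~\ref{sec:conv} proves the rates. Section~\ref{sec:examples} gives the
examples behind the two corrections.

\section{Analysis of one step}\label{sec:step}

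\begin{lemma}\label{lem:step}
For any choice of indices and all $k\ge0$,
\[
 f_{i_k}(x^{k+1})=0\qquad\text{and}\qquad D_k-D_{k+1}=f_{i_k}(x^k).
\]
\end{lemma}
\begin{proof}
Drop the subscript $i_k$. The identity $\mG^\dagger\mG\mG^\dagger=\mG^\dagger$ gives
$\mH\mA\mB^{-1}\mA^\top\mH=\mH$, so
\[
 \mH r^{k+1}=\mH r^k-\mH\mA\mB^{-1}\mA^\top\mH r^k=0 .
\]
This is the first claim. Since $\mB(x^k-x^{k+1})=\mA^\top\mH r^k$ and $\mH$ is
symmetric, it also gives
\[
 D_k-D_{k+1}=\ip{\mB(x^k-x^{k+1}),\,x^k+x^{k+1}-2x^*}
 =\ip{\mH r^k,\,r^k+r^{k+1}}=\ip{\mH r^k,r^k}.\qedhere
\]
\end{proof}

\section{Selection rules}\label{sec:rules}
The four rules of~\cite{GMMN} are as follows.
\begin{description}
\item[Fixed.] Draw $i_k$ from $p$, independently of the past.
\item[Max-distance.] Take any $i_k$ that maximizes $f_i(x^k)$.
\item[Proportional.] Draw $i_k$ with probabilities
$p_i^k=f_i(x^k)/\sum_jf_j(x^k)$. If all losses vanish then no index moves the
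iterate, and we set $p^k=(1,0,\dots,0)$.
\item[Capped.] For a fixed $\theta\in[0,1]$, choose $i_k$ in any way, random or not,
subject to
\begin{equation}\label{eq:cap}
 f_{i_k}(x^k)\ \ge\ \theta\max_if_i(x^k)+(1-\theta)\sum_ip_if_i(x^k).
\end{equation}
A maximizing index always qualifies.
\end{description}

\section{Convergence}\label{sec:conv}

\subsection{Spectral constants}

\begin{definition}
With both minima over $v\in V$ such that $\norm{v}_{\mB}=1$, let
\[
 \sigma_\infty^2\eqdef\min_v\max_i\norm{\mA v}_{\mH_i}^2,\qquad
 \sigma_p^2\eqdef\min_v\sum_ip_i\norm{\mA v}_{\mH_i}^2 .
\]
Let $\gamma\eqdef1/(1-\min_ip_i)$. Put $\mu_0\eqdef\sigma_\infty^2$, and
$\mu_k\eqdef\max\{\sigma_\infty^2,\gamma\sigma_p^2\}$ for $k\ge1$.
\end{definition}

The constants $\sigma_\infty^2$, $\sigma_p^2$ and $\gamma$ are those
of~\cite{GMMN}. There $\norm{\mA v}_{\mH_i}^2$ is written as
$\norm{\mB^{1/2}v}_{\mZ_i}^2$ with $\mZ_i=\mB^{-1/2}\mA^\top\mH_i\mA\mB^{-1/2}$, and
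the square roots cancel.

\begin{lemma}\label{lem:lower}
For any choice of indices and all $k\ge0$,
\[
 \sum_ip_if_i(x^k)\ge\sigma_p^2D_k\qquad\text{and}\qquad
 \max_if_i(x^k)\ge\mu_kD_k .
\]
\end{lemma}
\begin{proof}
The least-norm solution $x^*$ is $\mB$--orthogonal to $\Null(\mA)$, so it lies in
$V$. So do $x^0$ and every step~\eqref{eq:update}, and hence so does $v=x^k-x^*$. As
$f_i(x^k)=\norm{\mA v}_{\mH_i}^2$, the lower bounds $\sigma_p^2D_k$ and
$\sigma_\infty^2D_k$ hold by definition. For $k\ge1$ one loss is zero by
Lemma~\ref{lem:step}, and the other indices have total probability at most
$1/\gamma$. Thus $\max_if_i(x^k)\ge\gamma\sum_ip_if_i(x^k)\ge\gamma\sigma_p^2D_k$.
\end{proof}

These two lemmas give all the one-step bounds below. The next one only locates the
constants. Its hypothesis in (b) is the \emph{exactness} assumption
of~\cite{GMMN}.\footnote{It is printed there with $\Null(\mA)$. The dimensions, and
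its use through their Lemma 14, require $\Null(\mA^\top)$.}

\begin{lemma}\label{lem:size}
\textup{(a)} We have $0\le\sigma_p^2\le\sigma_\infty^2\le1$. Either $\mu_1\le1$, or
$\sigma_p^2=\sigma_\infty^2=1$ and every run has $x^1=x^*$.

\textup{(b)} Let $\bar\mH=\sum_ip_i\mH_i$. If
$\Null(\bar\mH)\subset\Null(\mA^\top)$, then $\sigma_p^2$ is positive and equals the
smallest nonzero eigenvalue of $\sum_ip_i\mZ_i$.
\end{lemma}
\begin{proof}
(a) A mean is at most a maximum, so $\sigma_p^2\le\sigma_\infty^2$.
Lemmas~\ref{lem:step} and~\ref{lem:lower} give
$\mu_kD_k\le\max_if_i(x^k)\le D_k$. Hence $\mu_0\le1$, and $\mu_1\le1$ unless
$D_1=0$ for all $x^0\in V$ and all $i_0$. In that case Lemma~\ref{lem:step} gives
$\norm{\mA v}_{\mH_i}=\norm{v}_{\mB}$ for all $v\in V$ and all $i$.

(b) If $v\in V$ and $\norm{\mA v}_{\bar\mH}=0$, then $\bar\mH\mA v=0$, so
$\mA^\top\mA v=0$, so $v\in V\cap\Null(\mA)=\{0\}$. Thus the $\mB$--self-adjoint
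matrix $\mB^{-1}\mA^\top\bar\mH\mA$ vanishes on $\Null(\mA)$ and is positive definite
on $V$, where its least Rayleigh quotient is $\sigma_p^2$. It is similar to
$\sum_ip_i\mZ_i$.
\end{proof}

In the second alternative of (a), every bound below on $D_1,D_2,\dots$ reads
$0\le0$. In the first, all contraction factors are nonnegative, so the one-step
bounds can be iterated.

\subsection{Sampling from a fixed distribution}

\begin{theorem}[Theorem 7 of \cite{GMMN}]\label{thm:fixed}
Fixed sampling satisfies $\E[D_k]\le(1-\sigma_p^2)^kD_0$.
\end{theorem}
\begin{proof}
By Lemmas~\ref{lem:step} and~\ref{lem:lower},
$D_k-\E_k[D_{k+1}]=\sum_ip_if_i(x^k)\ge\sigma_p^2D_k$. Take expectations and iterate.
\end{proof}

\subsection{Max-distance selection}

\begin{theorem}[Theorems 8 and 10 of \cite{GMMN}]\label{thm:max}
For every $p$, the max-distance rule satisfies
\[
 D_k\le(1-\sigma_\infty^2)^kD_0\quad(k\ge0),\qquad
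 D_{k+1}\le(1-\gamma\sigma_p^2)D_k\quad(k\ge1).
\]
\end{theorem}
\begin{proof}
By Lemmas~\ref{lem:step} and~\ref{lem:lower},
$D_k-D_{k+1}=\max_if_i(x^k)\ge\mu_kD_k$.
\end{proof}

If all $p_i>0$ then $\gamma>1$. Under exactness the second rate is then strictly
better than that of Theorem~\ref{thm:fixed}.

\subsection{The proportional adaptive rule}

\begin{theorem}[Theorem 11 of \cite{GMMN}, second bound corrected]\label{thm:prop}
For $k\ge0$, proportional sampling satisfies
\[
 \E_k[D_{k+1}]\le\bigl(1-q\norm{p^k}_2^2\,\sigma_u^2\bigr)D_k,\qquad
 \E[D_{k+1}]\le\Bigl(1-\frac{q}{q-1}\,\sigma_u^2\Bigr)^k\E[D_1].
\]
\end{theorem}
\begin{proof}
Since $f_i(x^k)=p_i^k\sum_jf_j(x^k)$, Lemmas~\ref{lem:step} and~\ref{lem:lower} with
$p=u$ give
\[
 D_k-\E_k[D_{k+1}]=\sum_ip_i^kf_i(x^k)=\norm{p^k}_2^2\sum_jf_j(x^k)
 \ge q\norm{p^k}_2^2\,\sigma_u^2D_k .
\]
For $k\ge1$ the vector $p^k$ has a zero entry by Lemma~\ref{lem:step}, so
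$1=(\sum_ip_i^k)^2\le(q-1)\norm{p^k}_2^2$ by Cauchy--Schwarz. Take expectations and
iterate.
\end{proof}

The first bound is exactly that of~\cite{GMMN}, because
$q\norm{p^k}_2^2=1+q^2\operatorname{Var}_{i\sim u}[p_i^k]$. Their factor $2$ arises
from evaluating $\frac1q(0-\frac1q)^2$ as $q^{-2}$ instead of $q^{-3}$. Repairing
only that line gives $1+1/q$, slightly less than $q/(q-1)$. To our recollection,
$1+1/q$ is the constant used in~\cite{Tang}.

\subsection{Capped adaptive sampling}
We bound each run, as Su et al.~\cite{Su} do for the Kaczmarz method.

\begin{theorem}\label{thm:cap}
For $k\ge1$, every run of the capped rule satisfies
\[
 D_k\le\bigl(1-\theta\mu_1-(1-\theta)\sigma_p^2\bigr)^{k-1}
 \bigl(1-\theta\sigma_\infty^2-(1-\theta)\sigma_p^2\bigr)D_0 .
\]
\end{theorem}
\begin{proof}
By Lemma~\ref{lem:step}, \eqref{eq:cap} and Lemma~\ref{lem:lower},
$D_k-D_{k+1}=f_{i_k}(x^k)\ge\bigl(\theta\mu_k+(1-\theta)\sigma_p^2\bigr)D_k$ for all
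$k\ge0$.
\end{proof}

Replacing $\mu_1$ by its lower bound $\sigma_\infty^2$ and taking expectations gives
Theorem 12 of~\cite{GMMN}. Using $\gamma\sigma_p^2$ instead gives their Theorem 13.

Table~\ref{tab:rates} collects the rates. The max-distance guarantee is the best:
$\sigma_p^2\le\theta\mu_1+(1-\theta)\sigma_p^2\le\mu_1$ for every $p$, and
$\frac{q}{q-1}\sigma_u^2=\gamma\sigma_u^2\le\mu_1$ for $p=u$.

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{|c|c|c|c|}
\hline
\textbf{Rule}&\textbf{Factor per step}&\textbf{Holds}&\textbf{Shown in}\\
\hline\hline
Fixed&$1-\sigma_p^2$&in expectation&Theorem~\ref{thm:fixed}\\ \hline
Max-distance&$1-\mu_1$&on every run&Theorem~\ref{thm:max}\\ \hline
Proportional&$1-\frac{q}{q-1}\sigma_u^2$&in expectation&Theorem~\ref{thm:prop}\\ \hline
Capped&$1-\theta\mu_1-(1-\theta)\sigma_p^2$&on every run&Theorem~\ref{thm:cap}\\ \hline
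\end{tabular}
\caption{Contraction of $D_k$ after the first step, with
$\mu_1=\max\{\sigma_\infty^2,\gamma\sigma_p^2\}$.}
\label{tab:rates}
\end{table}

\section{Sharpness in special cases}\label{sec:examples}
Let $q\ge3$, $\mA=\mB=\mI$, $b=0$ and $p=u$, so that $\gamma=q/(q-1)$. In both
examples $\bar\mH$ is a positive multiple of $\mI$. Hence exactness holds, and each
of the three adaptive rules picks an index of positive loss whenever $x^k\neq0$.

\subsection{Orthogonal sketches}
Take $n=q$, let $\mS_i$ be the $i$th coordinate vector, and start at
$x^0=(1,\dots,1)$. Then $f_i(x)=x_i^2$ and $\sigma_u^2=1/q$. An adaptive step erases
one nonzero coordinate, so $D_k=q-k$ for $k\le q$. Therefore
\[
 \frac{D_1}{D_0}=1-\frac1q>1-\gamma\sigma_u^2,\qquad
 \frac{D_2}{D_1}=1-\frac1{q-1}>1-2\sigma_u^2 .
\]
The first inequality shows that Theorem 10 of~\cite{GMMN} fails at $k=0$. The second
refutes the factor $2$ in their Theorem 11.

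\subsection{The regular simplex}
The failure can persist for all time. Take $n=q-1$ and let $v_1,\dots,v_q\in\R^n$ be
the vertices of a regular simplex inscribed in the unit sphere. They span $\R^n$, sum
to zero, and satisfy $\ip{v_i,v_j}=-1/n$ for $i\ne j$. Hence
$\sum_iv_iv_i^\top v_j=(1+1/n)v_j$ for all $j$, which means that
$\frac1q\sum_iv_iv_i^\top=\frac1n\mI$.

Let the columns of $\mS_i$ be an orthonormal basis of $v_i^\perp$. Then
\[
 \mH_i=\mI-v_iv_i^\top,\qquad \sigma_u^2=1-\frac1n,\qquad
 x^{k+1}=\ip{v_{i_k},x^k}\,v_{i_k}.
\]
Start at $x^0=v_1$. Each adaptive step moves from the line through one vertex to the
line through another and divides the norm by $n$. On every run, and for all $k$,
\[
 D_k=n^{-2k}=\Bigl(1-\frac{q}{q-1}\,\sigma_u^2\Bigr)^k .
\]
So the constant $q/(q-1)$ cannot be increased, even asymptotically, in
Theorem~\ref{thm:prop} or in Theorem~\ref{thm:max} with $p=u$. For $q=3$ this is the
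Kaczmarz method on three equally spaced lines through the origin of the plane. The
factor $2$ would force $D_2=0$, whereas $D_k=4^{-k}$.

\section{Conclusions}
The convergence theory of adaptive sketch-and-project follows from the equation
$\mH_{i_k}r^{k+1}=0$. It gives both the exact decrease at the current step and the
gain $\gamma$ at the next. Measured against $\sigma_u^2$, that gain is all that any
of the three adaptive rules can guarantee in general.

\end{document}
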